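# Matrix Scaling to Fixed Row and Column Sums by Subtraction-Free Straight-Line Programs of Polynomial Size

Claude

*Autonomous unpublished manuscript*

***Abstract*— Balakrishnan, Hwang and Tomlin give the bound $O(n^6\log(n/\epsilon))$, independent of the entries, for scaling an $m\times n$ matrix ($m\le n$) to prescribed row and column sums. Algorithms with bounds of this kind compare numbers and branch. The Sinkhorn process only adds, multiplies and divides, but no fixed number of its sweeps serves all matrices. We show that an entry-independent bound is attainable with these three operations alone. For fixed positive sums of total 1 and fixed $\epsilon$, we construct one straight-line program that works, in exact real arithmetic, for every almost scalable matrix given with its zero pattern. It returns a diagonal scaling within $\ell_1$ distance $\epsilon$ of the Kullback-Leibler optimum. Its size is polynomial in $n$ and $\log(1/\epsilon)$. For $\epsilon\ge2^{-n}$ the size is $O(n^{5.5}\log^{5/4}(n/\epsilon)\log^3n)$, which is below the interior-point bound. As a by-product, the assignment problem with real costs is solved exactly by a $(\max,+,-)$ circuit of polynomial size.**

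## I. Introduction

In identity management, a belief matrix records how likely each tracked object is to carry each identity. An observation disturbs its row and column sums, and diagonal scaling restores them. The usual tool is the Sinkhorn process [19], which normalizes rows and columns in turn. It performs the same operations on every input, so its output is a smooth function of the data and it can be fixed in hardware. It also never subtracts.

Its weakness is that the number of sweeps cannot be chosen in advance. For example, let

$$A=\begin{bmatrix}1&t&t\\1&t&t\\1&1&1\end{bmatrix}\tag{1}$$

and prescribe uniform sums. Any fixed number of sweeps leaves a constant error once $t>0$ is small enough (Section VI). Sweep counts that do not depend on the smallest entries are known under density assumptions [12].

Other methods have operation counts that are independent of the entries for all inputs. The first is due to Linial, Samorodnitsky and Wigderson [14]. Balakrishnan, Hwang and Tomlin [3, Theorem 4] state the bound $O(n^6\log(n/\epsilon))$ for a barrier method. Rote and Zachariasen [18] obtain $O(n^4\log(n/\epsilon))$ by network flows, and Dadush and Ramachandran [8] accelerate the method of [14]. All of these subtract and branch on the data.

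This paper shows that neither is needed. Our main result (Theorem 2, Section V) is a fixed sequence of additions, multiplications and divisions, of length polynomial in $n$ and $\log(1/\epsilon)$, that scales every almost scalable matrix. The prescribed sums are built into the sequence, and the positions of the zero entries are part of its input. We know of no earlier program of this kind with polynomial size, even for positive matrices and uniform sums. The gain is in the operations allowed: with branching, faster algorithms exist.

The difficulty is that the entries may differ by arbitrarily many orders of magnitude, so the program must implicitly solve a transportation problem exactly. Section III does this without branching. Section IV treats entries of bounded range by a Newton method, and Section V joins the two. Section VI gives examples, one of which shows that the sums cannot be made inputs.

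## II. Scaling by Straight-Line Programs

### A. Definitions

Let $m\le n$, $n\ge2$ and $p=mn$. The prescribed sums $r\in\mathbb R^m$ and $c\in\mathbb R^n$ are positive, and each vector has total 1.

A *scaling* of a nonnegative matrix $A$ is a matrix $XAY$ with $X,Y$ positive diagonal. We call $A$ *almost scalable* if some nonnegative matrix with sums $r,c$ vanishes wherever $A$ does. Among such matrices, $B^*$ denotes the minimizer of the Kullback-Leibler distance
$$I(B:A)=\sum_{i,j}b_{ij}\ln(b_{ij}/a_{ij}).$$
This is the matrix sought in [3].

*Definition 1:* A *positive program* is a fixed list of operations $+,\times,/$, each applied to inputs, to the constant 1, or to earlier results. Its size is the length of the list. Arithmetic is exact.

We regard rows and columns as the vertices of a complete bipartite graph, and positions $e=(i,j)$ as its edges. For a vector $y$ on the vertices, put
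$$(\partial y)_{ij}=y_i-y_j,\qquad \operatorname{osc}y=\max y-\min y.$$
The adjoint of $\partial$ is $\operatorname{div}F=(\text{row sums of }F,\,-\text{column sums of }F)$. Norms of matrices are entrywise, and $\|\cdot\|$ is Euclidean. Let $N$ be the least power of 4 with $N\ge m+n$.

We use flow decomposition [1, Section 3.5]. Every real matrix $F$ is a positive combination of simple paths and at most $p$ simple cycles. Each of these has alternating entries $\pm1$ that agree in sign with $F$. The weights of the paths add up to $\frac12\|\operatorname{div}F\|_1$.

### B. Two facts about approximate scalings

*Lemma 1:* If $A$ is almost scalable and $G$ is a scaling of $A$, then $\|G-B^*\|_1\le n\|\operatorname{div}G-(r,-c)\|_1$.

*Proof:* On the feasible set, $\sum_e(B_e\ln(B_e/G_e)-B_e)$ differs from $I(B:A)$ by a constant. Each term strictly decreases as $B_e$ moves toward $G_e$. So the decomposition of $G-B^*$ contains no cycle, since adding that cycle to $B^*$ would improve it. Each path has fewer than $2n$ edges. ∎

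*Lemma 2:* Let $G$ be a scaling of a positive matrix $M$. Let $F\ge0$ have total 1, and let $\|\operatorname{div}G-\operatorname{div}F\|_1\le\eta$ with $0<\eta\le1$. Suppose that $U\ge1$, that $M\le U$ everywhere, and that $M\ge1/U$ on the support of $F$. Then
$$M_e\le\big(\eta/(2U^2)\big)^n\quad\Longrightarrow\quad G_e\le2p\eta.$$

*Proof:* For such $e$ we have $F_e=0$. If $G_e>2p\eta$, the decomposition of $G-F$ has a cycle of weight greater than $\eta$ that is positive at $e$. On its positive positions $G>\eta$. On its negative positions $F>0$ and $G\le2$.

Divide the product of the entries at the positive positions by the product at the negative ones. For $G$ the ratio exceeds $(\eta/2)^n$. For $M$ it is at most $M_eU^{2n-1}\le(\eta/2)^n$. But scaling preserves this ratio. ∎

## III. The Transportation Problem Without Branching

### A. Generic sums and sensitivity

Let $R_i,C_j$ be positive integers with equal totals. Following Orden [16], define $b$ on the vertices by
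$$b_i=2nR_i+1\ \text{ on rows},\qquad b_j=-2nC_j-m\,[j=n]\ \text{ on columns}.\tag{2}$$
Reduction modulo $2n$ shows that $b(S)=\sum_{v\in S}b_v$ is nonzero for every nonempty proper vertex set $S$. Let $h$ be the sum of $b$ over the rows, and let $K$ be the least power of 4 with $2^K\ge4hN$.

For costs $w\in\mathbb R^{m\times n}$, consider the linear program
$$\min\{w\cdot F:\ F\ge0,\ \operatorname{div}F=b\}.\tag{3}$$
We say that $y$ *certifies* $F\ge0$ for $w$ if $\partial y\le w$, with equality on the support of $F$. By duality, $F$ has a certificate exactly when it is *$w$-optimal*, meaning cheapest among nonnegative matrices with its own row and column sums.

Let $y^*(w)$ certify a solution of (3), and put $w^*=w-\partial y^*(w)\ge0$. Edges with $w^*_e=0$ are *tight*. They connect all vertices, because every component $S$ of the support of a feasible $F$ has $b(S)=0$.

*Lemma 3:* If $y$ certifies $G$ for $w+q$ and $\|\operatorname{div}G-b\|_1<1$, then $\operatorname{osc}(y-y^*(w))\le\sqrt N\|q\|$.

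*Proof:* Let $F$ solve (3), and put $z=y-y^*(w)$. Draw an arc $i\to j$ when $F_{ij}>0$, and an arc $j\to i$ when $G_{ij}>0$. The two certificates give $z_u-z_v\le|q_e|$ for an arc $u\to v$ on the edge $e$.

If no arc leaves $S$, then $b(S)\le0$ and $(\operatorname{div}G)(S)\ge0$, so the integer $b(S)$ is zero. Hence the digraph is strongly connected. Sum along a simple path and apply the Cauchy-Schwarz inequality. ∎

In particular, $y^*(w)$ is unique up to an additive constant. Replacing $w$ by $w-\partial y$ subtracts $y$ from $y^*$ and leaves $w^*$ unchanged.

*Lemma 4:* If $F$ is $w$-optimal and $G\ge0$, there is a $w$-optimal $F'$ with the sums of $G$ such that $\|F'-F\|\le\frac N2\|\operatorname{div}G-\operatorname{div}F\|$.

*Proof:* Take any $w$-optimal $F''$ with the sums of $G$, and decompose $F''-F$. Each cycle can be added to $F$, so it has nonnegative cost. Therefore $F'=F+(\text{the paths})$ is also $w$-optimal. A path has norm at most $\sqrt N$, and the path weights total at most $\frac12\sqrt N\|\operatorname{div}G-\operatorname{div}F\|$. ∎

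### B. Halving the error

*Definition 2:* A *max-circuit* consists of layers of gates. A gate takes the sum, difference, maximum or minimum of two values in the preceding layer, or halves one such value. Every layer has $O(p)$ gates. The depth is the number of layers.

A max-circuit computes a continuous, positively homogeneous function.

The next construction is the method of multipliers [17], with the flow scale doubled at each step as in [9]. Gradients are made small by the regularization in [15].

We use Nesterov's accelerated method [5, Theorem 3.18] in the following form. Let $\varphi$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $x^\circ$, and let $\kappa\ge L/\mu$. Start from $x=v=0$ and iterate
$$x'=v-\tfrac1L\operatorname{grad}\varphi(v),\qquad v'=x'+\Big(1-\tfrac{2}{\sqrt\kappa+1}\Big)(x'-x).\tag{4}$$
After $t$ steps, $\|x-x^\circ\|^2\le2\kappa e^{-t/\sqrt\kappa}\|x^\circ\|^2$.

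*Lemma 5:* There is a max-circuit of depth $O(n^{3/2}K^{5/4}\log^2(nK))$ that, given $w$ and a number $\Delta\ge\operatorname{osc}y^*(w)$, outputs $y$ with $\operatorname{osc}(y-y^*(w))\le\Delta/2$.

*Proof:* We describe the computation for $\Delta=1$. Its only additive constants are multiples of $b$, and the circuit uses $\Delta b$ in place of $b$. Homogeneity then covers $\Delta>0$, and continuity covers $\Delta=0$.

Put $\delta=1/(2\sqrt{NK})$. Let $\tau_0$ be the power of two in $(\delta/(4Nh),\,\delta/(2Nh)]$, and put $\tau_k=2^k\tau_0$. We construct $W_k\ge0$ and $q_k$ for $0\le k\le K$ such that
$$W_k\text{ is }(w+q_k)\text{-optimal},\qquad\|q_k\|^2\le k\delta^2,\qquad\|\operatorname{div}W_k-\tau_kb\|\le\delta/N.\tag{5}$$
Begin with $W_0=q_0=0$. Given $W_k$ with $k<K$, define
$$G(y)=(W_k+\partial y-w)_+,\qquad q(y)=G(y)-W_k,\qquad\psi(y)=\tfrac12\|G(y)\|^2-\tau_k\,b\cdot y.$$
Every $y$ certifies $G(y)$ for $w+q(y)$. The function $\psi$ is convex, and its gradient $\operatorname{div}G(y)-\tau_kb$ is $N$-Lipschitz.

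*The cost perturbation stays small.* We claim that
$$\|\operatorname{grad}\psi(y)\|\le\delta/N\quad\Longrightarrow\quad\|q(y)\|^2\le(k+1)\delta^2.\tag{6}$$
By Lemma 4, there is a $(w+q_k)$-optimal matrix $W_k+E$ with the sums of $G(y)$ and $\|E\|\le\delta$. Write $q=q(y)$, so that $W_k+q$ is $(w+q)$-optimal. Adding the two optimality inequalities gives $(q-q_k)\cdot(q-E)\le0$. Now (6) follows from the identity
$$\|q\|^2+\|q-q_k-E\|^2=\|q_k\|^2+\|E\|^2+2(q-q_k)\cdot(q-E).$$

*A point with small gradient can be found.* The function $\psi$ has a minimizer $\hat y$, namely a Lagrange multiplier of the feasible quadratic program
$$\min\{w\cdot G+\tfrac12\|G-W_k\|^2:\ G\ge0,\ \operatorname{div}G=\tau_kb\}.$$
By (6) and Lemma 3 applied to $G(\hat y)/\tau_k$, we have $\operatorname{osc}(\hat y-y^*)\le1/2$. After adding a constant to $\hat y$, we may assume $\|\hat y\|\le\sqrt N$.

Put $\mu=\delta/(4N^{3/2})$, and let $y_\mu$ minimize $\varphi=\psi+\frac\mu2\|\cdot\|^2$. Then $\|y_\mu\|\le\|\hat y\|$, so
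$$\|\operatorname{grad}\psi(y_\mu)\|=\mu\|y_\mu\|\le\delta/(4N).$$
Apply (4) with $L=2N$ and the least $\kappa\ge L/\mu$ for which $\sqrt\kappa+1$ is a power of two. Then $\kappa=O(N^3\sqrt K)$. A fixed number $O(\sqrt\kappa\log\kappa)$ of steps gives $y$ with $\|y-y_\mu\|\le\delta/(4N^2)$, and hence $\|\operatorname{grad}\psi(y)\|\le\delta/(2N)$. So $W_{k+1}=2G(y)$ and $q_{k+1}=q(y)$ satisfy (5).

*Output and depth.* The last $y$ certifies $W_K/\tau_K$ for $w+q_K$, and
$$\|\operatorname{div}W_K/\tau_K-b\|_1<4h\sqrt N\,2^{-K}\le1.$$
Lemma 3 gives $\operatorname{osc}(y-y^*)\le\sqrt{NK}\,\delta=1/2$.

A step of (4) uses sums, differences, positive parts and multiplications by powers of two, and has depth $O(\log\kappa)$. Forming $\tau_0\Delta b$ takes depth $O(K)$. The total depth is $O(K\sqrt\kappa\log^2\kappa)$. ∎

### C. Passing from one scale to the next

Repeated halving does not give an exact answer after a fixed number of steps. We also need to skip long ranges of scales. Tardos [20] does so by deleting expensive edges and projecting the remaining costs. We replace deletion, which is discontinuous, by a penalty.

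Given $\pi\in\mathbb R^{m\times n}$, give the arc $j\to i$ length $w_{ij}$ and the arc $i\to j$ length $\pi_{ij}-w_{ij}$. Fix a root vertex $o$. Let $d_v$ be the least length of a walk from $o$ to $v$ with at most $N$ arcs. The Bellman-Ford recurrence computes $d$ by a max-circuit of depth $O(N\log N)$. No infinite values are needed, since the graph does not depend on the input.

*Lemma 6:* Let $g\ge0$. Suppose that $\pi\le g$ on tight edges and $\pi\ge w^*-g$ everywhere. Then $|d_v-(y^*_v-y^*_o)|\le Ng$ for all $v$.

*Proof:* The length of a walk is $y^*_v-y^*_o$ plus one term $w^*_e$ or $\pi_e-w^*_e$ for each arc. Every such term is at least $-g$. Along a path of tight edges, every term is at most $g$. ∎

*Algorithm 1: (Exact reduced costs):* For $k=p,p-1,\dots,1$:

1) Let $t$ be the $k$-th smallest entry of $w$, and put $\pi=2(w-t)_+$.
2) Compute $d$, and replace $w$ by $w-\partial d$.
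3) Put $\Delta=N\max_e(|w_e|-\pi_e)$.
4) Repeat $\lceil\log_2(24N^2)\rceil$ times: obtain $y$ from Lemma 5, and replace $(w,\Delta)$ by $(w-\partial y,\Delta/2)$.

*Proposition 1:* Algorithm 1 ends with $w=w^*$ on every input. It is a max-circuit of depth $T=O(p\,n^{3/2}K^{5/4}\log^3(nK))$.

*Proof:* Let $0=\gamma_1\le\dots\le\gamma_p$ be the entries of $w^*$, which never changes. Put $\omega=\operatorname{osc}y^*(w)$ for the current $w$, so that $|w_e-w^*_e|\le\omega$. We show that round $k$ ends with $\omega\le\gamma_k/4$. The case $k=1$ is the assertion.

We first show that the penalty in Step 1 satisfies
$$\pi=0\text{ on tight edges},\qquad\pi\ge w^*-2\gamma_k.\tag{7}$$
For $k=p$ this holds because $\pi=0$. For $k<p$, we have $\omega\le\gamma_{k+1}/4$ by induction, and $|t-\gamma_k|\le\omega$.

Let $e$ be tight. If $\gamma_{k+1}-\gamma_k>2\omega$, the $k$ smallest entries of $w$ and of $w^*$ occupy the same positions, so $w_e\le t$. Otherwise $\gamma_k\ge\gamma_{k+1}-2\omega\ge2\omega$, so $t\ge\omega\ge w_e$. In both cases $\pi_e=0$.

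The second part of (7) is clear if $w^*_e\le\gamma_k$. If $w^*_e>\gamma_k$, then $w^*_e\ge\gamma_{k+1}\ge4\omega$, and
$$\pi_e\ge2(w^*_e-\gamma_k-2\omega)\ge w^*_e-2\gamma_k.$$

Lemma 6 with $g=2\gamma_k$ now gives $\omega\le4N\gamma_k$ after Step 2. Together with (7), this yields
$$\Delta\le N(4N+2)\gamma_k\le6N^2\gamma_k.$$
On a tight edge, $|(\partial y^*)_e|=|w_e|\le\Delta/N$. Since the tight edges connect all vertices, $\omega\le\Delta$. Thus Lemma 5 applies throughout Step 4, which ends with $\omega\le\gamma_k/4$.

Step 1 uses a sorting network of depth $O(\log^2n)$ [4]. Step 4 dominates the depth. ∎

### D. Two consequences

*Theorem 1:* Fix positive integer sums $R,C$ with equal totals. For all real costs, the optimal value of the transportation problem with these sums, and an optimal dual solution, are computed exactly by one $(\max,+,-)$ circuit of size $O(n^{5.5}K^{5/4}\log^3(nK))$. Here $K=O(\log(n\sum_iR_i))$. For the $n\times n$ assignment problem the size is $O(n^{5.5}\log^{17/4}n)$.

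*Proof:* In each layer of Algorithm 1, replace every halving by a copy and double every other result. Write minima in terms of maxima and differences. The new circuit has size $O(pT)$ and computes $\pi=2^Tw^*$. Lemma 6 with $g=0$ then gives $y^*$ exactly.

It remains to undo the perturbation (2). Take a solution of (3) supported on a spanning tree of tight edges. The entries on a tree depend linearly on the sums. So this solution is $2nF+P$, where $F$ is integral with sums $R,C$ and $|P_e|\le m$. Hence $F\ge0$, and $y^*$ certifies $F$. The optimal value $(R,-C)\cdot y^*$ takes $O(nK)$ further gates. ∎

The second consequence uses the standard correspondence between $(\max,+,-)$ and $(+,\times,/)$; see [10].

*Proposition 2:* There is a positive program of size $O(pT)$ with the following property. Given any positive matrix $M$, with costs $w=-\log_2M$ taken entrywise, it computes the factors of a scaling
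$$\tilde M_e=2^{-w^*_e+(\partial z)_e},\qquad\operatorname{osc}z\le\Lambda:=4N+(N+1)\log_2N.$$

*Proof:* For a gate with value $v$ in layer $j$ of Algorithm 1, we compute a number $V>0$ with
$$|\log_2V-2^{T+j}v|\le4^j.$$
For the inputs, form $M_e^{-2^T}$ by repeated squaring. For a sum, difference, maximum, minimum or halving, use respectively
$$(VV')^2,\qquad(V/V')^2,\qquad(V+V')^2,\qquad(1/V+1/V')^{-2},\qquad V.$$
Each preserves the bound. With $Q=4^T$, the outputs satisfy $|\log_2V_e-Qw^*_e|\le Q$.

Form $2^Q$ by repeated squaring, and put $P_e=1+V_e/2^Q$. Then $\pi=\log_2P$ is at most 1 on tight edges, and $\pi\ge Q(w^*-2)_+\ge w^*-2$. So Lemma 6 applies with $g=2$.

Give the arc $j\to i$ weight $M_{ij}$ and the arc $i\to j$ weight $1/(M_{ij}P_{ij})$. Let $S_v$ be the sum of the products of the weights over all walks from $o$ to $v$ with at most $N$ arcs. These sums take $O(Np)$ operations. There are at most $N^{N+1}$ walks, so
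$$d_v-(N+1)\log_2N\le-\log_2S_v\le d_v.$$
Hence $\tilde M_{ij}=M_{ij}S_j/S_i$ has the stated form. ∎

## IV. Scaling Algorithm Based on a Regularized Newton Method

In this section $M$ has entries in $[e^{-L},e^L]$, where $L\ge\ln(nh)$ is an integer. The target is $\beta=b/h=(r',-c')$, and $0<\eta<1/2$. Put
$$G_e=M_ee^{(\partial y)_e},\qquad f(y)=\sum_eG_e-\beta\cdot y.$$
The gradient of $f$ is $g=\operatorname{div}G-\beta$, and its Hessian $H$ is the Laplacian with edge weights $G$. A minimizer exists by Sinkhorn's theorem [19]. The program stores the numbers $e^{y_v}$.

### A. The iteration

A *sweep* normalizes the rows to $r'$ and then the columns to $c'$. It does not increase $f$. After a sweep, $G$ has total 1 and $\|g\|\le2$.

The normalization formulas also bound $y$. The row values $e^{y_i}$ are within a factor $he^{2L}$ of each other. Each column value $e^{y_j}$ is between $e^{-L}$ and $nhe^L$ times the largest row value. A minimizer is fixed by a sweep, so it obeys the same bounds. Thus after every sweep some minimizer lies within distance $\rho=6L\sqrt N$ of $y$.

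*Algorithm 2: (Regularized Newton method):* Start at $y=0$, sweep, and put $\Gamma=2\rho$. While $\Gamma>\eta^2/8$, put $\lambda=\Gamma/\rho$, repeat the following $160\rho$ times, and halve $\Gamma$.

1) Compute $u=(H+\lambda I)^{-1}g$ and $s=1/(16(1+\|u\|^2))$.
2) Multiply each $e^{y_v}$ by $1-su_v$.
3) Sweep.

The schedule of $\Gamma$ does not depend on $M$. The analysis adapts the argument from stability of the Hessian in [2], [7].

*Lemma 7:* Algorithm 2 ends with $\|\operatorname{div}G-\beta\|_1\le\eta/2$.

*Proof:* Put $\nu=u^{\mathrm T}(H+\lambda I)u$. Step 2 adds $z_v=\ln(1-su_v)$ to $y_v$. Since $|su_v|\le1/32$, each $z_v$ is $-su_v$ times a number in $[\frac12,2]$. Likewise, each $(\partial z)_e$ is $-s(\partial u)_e$ times such a number.

Use $g=(H+\lambda I)u$ and the inequality $e^x\le1+x+x^2$ for $|x|\le1$. This gives
$$f(y+z)-f(y)\le-\frac{s\nu}2+4s^2\nu\le-\frac{s\nu}{4}\le-\frac{\nu}{64(1+\nu/\lambda)}.\tag{8}$$
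In particular, $f$ never increases.

Let $y+a$ be a minimizer with $\|a\|\le\rho$, and put $\gamma=f(y)-\min f$. The inequality $e^x-1-x\ge x^2/(2+|x|)$ gives
$$-g\cdot a\ge\gamma+a^{\mathrm T}Ha/(4\rho).$$
Now $\nu=\max_x\,(-2g\cdot x-x^{\mathrm T}(H+\lambda I)x)$. Taking $x=a/(2\rho)$ gives $\nu\ge\gamma/\rho-\lambda/4$.

So while $\gamma\ge\Gamma/2$, we have $\nu\ge\lambda/4$, and (8) lowers $f$ by at least $\lambda/320$. Initially $\gamma\le\|g\|\rho\le2\rho$. By induction, $\gamma\le\Gamma$ after each halving of $\Gamma$.

At the end the column sums are exact. One more row normalization would lower $f$ by the Kullback-Leibler distance of $r'$ from the row sums. By Pinsker's inequality this is at least $\frac12\|g\|_1^2$. Hence $\|g\|_1^2\le2\gamma\le\eta^2/4$. ∎

### B. Removing the subtractions

*Proposition 3:* Put $\ell'=\log(nL/\eta)$. There is a positive program of size $O(\sqrt n\,L\ell'(n^3+n\ell'))$ that, for every $M$ with entries in $[e^{-L},e^L]$, computes the factors of a scaling $G$ with $\|\operatorname{div}G-\beta\|_1\le\eta$.

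*Proof:* Algorithm 2 has $O(\rho\ell')$ iterations. We first confine its subtractions to $O(n)$ per iteration, and then approximate those.

Write $g=g^+-g^-$, where $g^+=(\text{row sums},c')$ and $g^-=(r',\text{column sums})$. Put $u^\pm=(H+\lambda I)^{-1}g^\pm$. The inverse is nonnegative with row sums $1/\lambda$, so $0<u^\pm\le1/\lambda$.

Each of the two linear systems has the form
$$D_vu_v=g_v+\sum_{a\ne v}\omega_{va}u_a,\qquad D_v=\lambda_v+\sum_{a\ne v}\omega_{va},$$
with nonnegative data and $\lambda_v>0$. Eliminating $v$ preserves this form. It adds $\omega_{av}\omega_{va'}/D_v$ to $\omega_{aa'}$ for $a\ne a'$, adds $\omega_{av}\lambda_v/D_v$ to $\lambda_a$, and adds $\omega_{av}g_v/D_v$ to $g_a$. This is the subtraction-free elimination of [11], and it takes $O(n^3)$ operations.

The remaining subtractions are
$$1+\|u\|^2=\big(1+\|u^+\|^2+\|u^-\|^2\big)-2u^+\!\cdot u^-,\qquad1-su_v=(1+su_v^-)-su_v^+.$$
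Each has the form $x-x'$ with $x'>0$ and $x-x'\ge x/U$, for a fixed $U=(nL/\eta)^{O(1)}$. Replace it by the classical product
$$\frac{x}{\prod_{j=0}^{J-1}\big(1+(x'/x)^{2^j}\big)}=\frac{x-x'}{1-(x'/x)^{2^J}}.\tag{9}$$

To bound the effect, suppose that all values computed so far are within a factor $e^{\xi}$ of the exact ones, where $\xi\le1/(16U)$. A sum, product or quotient then has logarithmic error at most $2\xi$. The difference of the computed $x$ and $x'$ has logarithmic error at most $8U\xi$. Their ratio $x'/x$ is at most $1-1/(2U)$, so for large $J$ the replacement (9) adds an error of at most $\xi_0=2\exp(-2^J/(2U))$.

Let $S=(nL/\eta)^{O(1)}$ be the number of operations before the replacement. All errors are then at most $(9U)^S\xi_0$. Some $J=O(\ell')$ makes this smaller than both $1/(16U)$ and $\eta/20$. The final sums then change by at most $\eta/2$ in $\ell_1$ norm. ∎

## V. Complexity Analysis

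### A. Total size of the program

Let $\eta$ be the largest power of two with $\eta\le\epsilon/(30n^9)$, and put $h_0=8n/\eta$. Take $R_i=\lfloor h_0r_i\rfloor+1$ and $C_j=\lfloor h_0c_j\rfloor+1$, and raise $R_1$ or $C_1$ to make the totals equal. The vector $b$ from (2) then satisfies
$$\|b/h-(r,-c)\|_1\le\eta,\qquad h=O(n^2/\eta).$$
Put $\eta_1=6p^2\eta$ and $\theta=\eta(\eta/8)^n2^{-\Lambda-1}$. All these choices are made once, when the program is built.

*Algorithm 3: (Straight-line scaling):* The inputs are $A$ and the 0/1 matrix $Z$ that marks its zero entries.

1) Put $U=\sum_e\big(A_e+Z_e+1/(A_e+Z_e)\big)$ and $M=A+(\eta_1/(2U^2))^nZ$.
2) Scale $M$ to $\tilde M$ by Proposition 2.
3) Apply Proposition 3 to the matrix $\hat M$ with entries $\tilde M_e+\theta$.
4) Output the products $X,Y$ of the factors from Steps 2 and 3.

*Theorem 2:* Let $m\le n$, $n\ge2$, $0<\epsilon<1$ and $\ell=\log(n/\epsilon)$. Fix positive real sums $r,c$ of total 1. Algorithm 3 is a positive program of size
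$$O\big(n^{5.5}\ell^{5/4}\log^3(n\ell)+n^{4.5}\ell^2+n^{2.5}\ell^3\big).\tag{10}$$
For every almost scalable $m\times n$ matrix $A$, given with its zero pattern, it never divides by zero and returns positive diagonal $X,Y$ with
$$\|XAY-B^*\|_1\le\epsilon.$$
If $\epsilon\ge2^{-n}$, the size is $O(n^{5.5}\ell^{5/4}\log^3n)=o(n^6\log(n/\epsilon))$.

*Proof:* The entries of $A+Z$ and $M$ are positive, so every divisor is positive. We have $K=O(\ell)$, so Step 2 contributes the first term of (10). The entries of $\hat M$ lie in $[\theta,2^{\Lambda+1}]$. Hence Proposition 3 applies with $L=O(n\ell)$ and $\ell'=O(\ell)$, and contributes the other two terms.

Let $\hat G$ be the scaling of $\hat M$ found in Step 3, and put $G=XMY$. Then
$$\hat G_e-G_e=\hat G_e\,\frac{\theta}{\tilde M_e+\theta}.$$
If $\tilde M_e>\theta/\eta$, this is at most $2\eta$.

For the other entries, take $z$ from Proposition 2 and consider the following scaling of $\hat M$:
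$$M'_e=2^{-w_e^*}+\theta\,2^{-(\partial z)_e}.$$
It is at most 2 everywhere and at least 1 on tight edges. If $\tilde M_e\le\theta/\eta$, then $M'_e\le2^{\Lambda+1}\theta/\eta=(\eta/8)^n$. Apply Lemma 2 to $\hat G$ and $M'$, with bound 2 and with $hF$ a solution of (3). It gives $\hat G_e\le2p\eta$.

Thus $\|\hat G-G\|_1\le2p^2\eta$, and
$$\|\operatorname{div}G-(r,-c)\|_1\le2\eta+4p^2\eta\le\eta_1.$$

Now apply Lemma 2 to $G$ and $M$, with $F=B^*$, error $\eta_1$, and the $U$ of Step 1. It gives $G_e\le2p\eta_1$ wherever $A_e=0$. Deleting these entries from $G$ leaves $XAY$, so
$$\|\operatorname{div}(XAY)-(r,-c)\|_1\le5p^2\eta_1\le30n^8\eta.$$
Lemma 1 completes the proof. ∎

### B. Comparison with other algorithms

For $\epsilon\ge2^{-n}$, Theorem 2 uses fewer operations than the bound in [3], and it needs no comparisons, subtractions or logarithms. For much smaller $\epsilon$, the bound (10) is still polynomial but is the larger of the two.

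The guarantees differ in form. The barrier method keeps the sums exact and bounds the error in the objective. Our program returns an exact diagonal scaling close to $B^*$, whose sums are only approximately correct.

When branching is allowed, [18] is faster than (10). So are the methods of [2], [6], [7] on inputs of bounded bit length, where [6] reaches almost-linear time. We do not improve those running times.

The bound counts real operations, as in [3]. Exact rational values in the program can have exponentially many bits. Floating-point evaluation avoids this. Without subtraction, a gate at most doubles the largest logarithmic error so far and adds one rounding error. A mantissa of polynomial length, independent of $A$, therefore suffices, and the exponent field grows by $O(1)$ bits per gate.

The closest work to Theorem 1 concerns other network problems. Fomin, Grigoriev and Koshevoy [10] give subtraction-free circuits for spanning trees, and hence $(\max,+,-)$ circuits for optimal spanning trees. Hertrich and Sering [13] give exact ReLU networks of polynomial size for maximum flow, and ask which other combinatorial problems have them. Theorem 1 provides such networks for the assignment problem, for which we know of no earlier polynomial construction.

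## VI. Examples

*A fixed number of Sinkhorn sweeps fails.* Take the matrix (1), with all sums equal to $1/3$. Every feasible matrix has mass at least $1/3$ in the upper right $2\times2$ block. At $t=0$ the matrix has no zero row or column, so the result of a fixed number of sweeps is continuous there. Its mass in that block therefore tends to 0 with $t$, and its limiting distance from $B^*$ is at least $1/3$.

*The sums must be built in.* Take $\epsilon=1/8$, $r=(\frac12,\frac12)$ and
$$A=\begin{bmatrix}1&t\\t&1\end{bmatrix}.$$
Every scaling satisfies $G_{12}G_{21}=t^2G_{11}G_{22}$. For $c=(\frac14,\frac34)$, a correct output has $G_{12}\ge1/8$, so $G_{21}=O(t^2)$. For $c=(\frac34,\frac14)$, it has $G_{21}\ge1/8$.

A positive program with $c$ as an input would make $G_{21}$ a ratio of polynomials in $t,c$ with nonnegative coefficients. The order of such a ratio at $t=0$ is the same for all positive $c$. So no positive program outputs correct factors for both choices of $c$.

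*The assignment problem cannot be avoided.* Take any positive program that meets the guarantee of Theorem 2 for $m=n$, uniform sums and $\epsilon=1/(2n^3)$. By Birkhoff's theorem, $B^*$ is at least $1/n^3$ along some permutation. So the largest permutation product of $XAY$ lies between positive constants depending only on $n$.

Put $A_e=t^{w_e}$ and let $t\to\infty$. The limit of $-\log_t(\det X\det Y)$ is then the maximum weight of an assignment. This limit is computed by the same program with $(+,\times,/)$ replaced by $(\max,+,-)$.

## VII. Conclusions

For fixed row and column sums, the three operations of the Sinkhorn process suffice to scale every almost scalable matrix with known zero pattern. The number of real operations is polynomial in $n$ and $\log(1/\epsilon)$, and their order does not depend on the matrix. The main ingredient is an exact, branch-free solution of the transportation problem. We leave open whether such a program can reach the $O(n^4\log(n/\epsilon))$ count of [18].
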